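# Short proofs of the projection results for capacitated vehicle routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González compared the main formulations of the Capacitated Vehicle Routing Problem by projecting their linear relaxations into the two-index space. We give elementary proofs of their four principal results, for feasible directed instances with identical vehicles:

– the three-index relaxation, with aggregated, multiple knapsack and one-vehicle inequalities (the last imposed on every vehicle), projects onto an explicit two-index relaxation,

– the two-commodity relaxation, once two of its printed constraints are corrected, has the same projection as the one-commodity relaxation,

– their multi-commodity relaxation implies explicit hypotour-like inequalities, which force the support to contain a closed walk of feasible load through the depot and any given customer, though not necessarily a circuit,

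– the set partitioning relaxation with elementary routes implies these inequalities and all knapsack large multistar inequalities.

The main simplifications concern the second and fourth results. An explicit formula replaces the max-flow/min-cut theorem, and a change of demands replaces Dantzig–Wolfe decomposition.

**Key words.** Vehicle routing – Projection – Integer programming

## 1. Introduction

The *Capacitated Vehicle Routing Problem* (CVRP) can be modelled with vehicle flows, commodity flows or route variables. The resulting linear programming (LP) relaxations can be compared by projecting them onto the arc variables. Gouveia [6] did this for the one-commodity formulation of Gavish and Graves [5], and obtained multistar inequalities. Letchford and Salazar-González [9] treated the other standard formulations. They later studied stronger multi-commodity flow [10] and column generation [11] relaxations.

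The main result of [9] is the four-part comparison announced in its abstract. We prove all four parts, without using any result of that paper.

– *Three-index formulation* (our Theorem 1; Theorem 1 of [9]). The averaging idea is that of [9], and is standard for symmetric LPs [4]. We only streamline it: one substitution gives the projection, the new inequalities and their separation.

– *Two-commodity formulation* (our Theorem 2; Theorem 5 of [9]). The proof in [9] appeals to the max-flow/min-cut theorem and to a property of optimal flows. We instead divide each two-commodity variable between two opposite arcs, in proportion to their use. Two constraints printed in [9] must be corrected first, and Example 1 shows that the correction matters.

– *Multi-commodity formulation* (our Theorem 3; Subsection 3.4 of [9]). This part is informal in [9], where no inequality is written down. We give an explicit family. The remark in [9] that the support must contain a feasible *circuit* through each customer holds only for closed walks (Example 2).

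– *Set partitioning formulation* (our Theorem 4; Corollary 1 and Theorem 6 of [9]). In [9], the knapsack large multistar inequalities are reached through the three-index formulation, its one-vehicle inequalities, Dantzig–Wolfe decomposition and Carathéodory's theorem. We use the knapsack coefficients as demands and repeat Gouveia's summation. The same argument handles non-elementary routes, with the general integer knapsack in place of the 0-1 knapsack. The passage from routes to multi-commodity flows is that of [9].

Several other ingredients have precedents. For the Traveling Salesman Problem, one- and two-commodity relaxations were compared by Langevin et al. [7]. Knapsack large multistar inequalities are derived from multi-commodity flows in [10], and our derivation is close to that in spirit. Munari et al. [12] average cumulative loads over routes, as we do in Theorem 4. Circuit cancelling and distance potentials are textbook tools [1]. We have not seen the proportional formula of Theorem 2 elsewhere, although it may be folklore. We do not revisit the remaining results of [9], such as those on minimum cut separation and time windows, or the converse assertions in its Theorem 4 and Propositions 7 and 8.

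Sections 2, 3 and 4 deal with vehicle flows, commodity flows and set partitioning, respectively. Section 5 concludes.

Throughout, $(V,A)$ is the complete directed graph on the depot $0$ and the customers $V_c=\{1,\dots,n\}$. There are $m$ identical vehicles of capacity $Q$, not all of which need be used. The demands satisfy $0<q_i\le Q$, and the instance is assumed feasible. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, and $x(H)=\sum_{e\in H}x_e$, with similar notation for other vectors. Costs depend only on the arc variables $x$, so equal projections give equal lower bounds.

## 2. The CVRP: vehicle flow formulations

### 2.1. The two-index space

Let $D$ be the set of vectors $x\in\mathbb R^A_+$ with

$$x(\delta^+(i))=x(\delta^-(i))=1\quad(i\in V_c),\qquad x(\delta^+(0))=x(\delta^-(0))\le m. \tag{1}$$

The *subtour elimination* (SE) inequalities are

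$$x(\delta^+(S))\ge1\qquad(\emptyset\ne S\subseteq V_c). \tag{2}$$

For $\alpha\in\mathbb R^{V_c}_+$ and $\beta>0$, consider the inequalities

$$\beta\,x(\delta^+(S))\ge\alpha(S)+\sum_{i\in S}\sum_{j\in V_c\setminus S}\alpha_j(x_{ij}+x_{ji})\qquad(S\subseteq V_c). \tag{3}$$

With $(\alpha,\beta)=(q,Q)$, these are the *generalized large multistar* (GLM) inequalities [6]. More generally, they are *knapsack large multistar* (KLM) inequalities [8] if $\alpha y\le\beta$ for all $y\in\{0,1\}^{V_c}$ with $qy\le Q$.

A *hypotour* inequality [2] has the form $x(A\setminus H)\ge1$, where the arc set $H$ contains no CVRP solution.

### 2.2. The three-index formulation

Each vehicle $k$ has arc variables $x^k_{ij}$ and vertex variables $y^k_i$. In the LP relaxation they lie in $[0,1]$ and satisfy

$$x^k(\delta^+(i))=x^k(\delta^-(i))=y^k_i\qquad(i\in V;\ \text{all }k), \tag{4}$$

$$x^k(\delta^+(S))\ge y^k_i\qquad(i\in S\subseteq V_c;\ \text{all }k), \tag{5}$$

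$$\sum_{i\in V_c}q_iy_i^k\le Q\quad(\text{all }k),\qquad\sum_{k=1}^m y^k_i=1\quad(i\in V_c). \tag{6}$$

The projection is given by $x=\sum_kx^k$. Three kinds of valid inequalities may be added.

An *aggregated* inequality is a valid inequality in $x$ alone. A *multiple knapsack* inequality is one that holds for all 0-1 solutions $(y_i^k)_{i\in V_c,\,1\le k\le m}$ of (6). A *one-vehicle* inequality is one that holds for any single vehicle, and it is imposed for every $k$. After $y_0^k$ is eliminated by (4), it reads

$$a\,x^k\ge\sum_{i\in V_c}b_iy_i^k+\gamma. \tag{7}$$

For a class $\mathcal F_2$ of inequalities (7), let $\mathcal F_2'$ consist of the corresponding inequalities

$$a\,x\ge b(V_c)+m\gamma. \tag{8}$$

**Theorem 1.** *Add to the three-index relaxation a class $\mathcal F_1$ of aggregated inequalities, a class $\mathcal F_2$ of one-vehicle inequalities, and any set of multiple knapsack inequalities. The projection is then the set of $x\in D$ satisfying (2), $\mathcal F_1$ and $\mathcal F'_2$. The inequalities in $\mathcal F_2'$ are valid, and can be separated by one call to a separation algorithm for $\mathcal F_2$.*

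*Proof.* Let $R$ be the relaxation with only $\mathcal F_1$ and $\mathcal F_2$ added. Take a point of $R$ with projection $x$, and average it over the $m$ cyclic relabellings of the vehicles. The result is the point $u(x)$ given by

$$x^k=x/m,\qquad y_i^k=1/m\quad(i\in V_c),\qquad y_0^k=x(\delta^+(0))/m.$$

Since $R$ is convex and invariant under relabelling, $x$ lies in its projection if and only if $u(x)\in R$.

The same averaging, applied to an integer solution, shows that the values $y_i^k=1/m$ satisfy (6) and every multiple knapsack inequality. So these constraints place no condition on $u(x)$. On substituting $u(x)$ into the others, (4) and the bounds become $x\in D$, (5) becomes (2), $\mathcal F_1$ is unchanged, and (7) becomes (8). This proves the first claim.

Every CVRP solution lies in the projection, so (8) is valid. To separate it at $x$, separate (7) at $u(x)$. □

Applying the theorem again, with $\mathcal F_1\cup\mathcal F_2'$ as the aggregated class and nothing else added, shows that $\mathcal F_1$ and $\mathcal F_2'$ give this same bound inside the three-index formulation.

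## 3. The CVRP: commodity flow formulations

### 3.1. The one-commodity flow formulation

Let $f_{ij}$ be the load carried along $(i,j)$. We treat the weak and strong versions of the formulation together, by taking $p=0$ or $p=q$, always with $p_0=0$. The relaxation consists of $x\in D$ and

$$f(\delta^-(i))-f(\delta^+(i))=q_i\qquad(i\in V_c), \tag{9}$$

$$p_jx_{ij}\le f_{ij}\le(Q-p_i)x_{ij}\qquad((i,j)\in A). \tag{10}$$

Replacing $f$ by $Qx-f$ gives the system as written in [9].

The first lemma is Gouveia's summation [6]. We record that it makes no use of the meaning of the data.

**Lemma 1.** *Let $Q$, $q$ and $p$ be arbitrary, with $p_0=0$. If $x\in D$ and (9)–(10) hold, then*

$$Q\,x(\delta^+(S))\ge q(S)+\sum_{i\in S}\sum_{j\in V_c\setminus S}p_j(x_{ij}+x_{ji})\qquad(S\subseteq V_c). \tag{11}$$

*Proof.* Summing (9) over $S$ and applying (10) gives

$$q(S)=f(\delta^-(S))-f(\delta^+(S))\le\sum_{i\in S}\sum_{j\in V\setminus S}\big((Q-p_j)x_{ji}-p_jx_{ij}\big).$$

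Now use $x(\delta^-(S))=x(\delta^+(S))$. □

The second lemma says that the vehicles may be assumed to return empty.

**Lemma 2.** *Let $p\in\{0,q\}$ and $x\in D$. If (9)–(10) has a solution, then it has one with $f(\delta^-(0))=0$.*

*Proof.* Choose a solution minimising $f(A)$, and put $s_{ij}=f_{ij}-p_jx_{ij}\ge0$. The arcs with $s_{ij}>0$ contain no directed circuit, since $f$ could be reduced around it. At each customer $i$,

$$s(\delta^+(i))\le f(\delta^+(i))=f(\delta^-(i))-q_i\le f(\delta^-(i))-p_i=s(\delta^-(i)).$$

So a customer with a positive outgoing arc has a positive incoming one. If some $f_{i0}=s_{i0}$ were positive, we could walk backwards from the depot along positive arcs until a vertex repeated. This would give a circuit. □

### 3.2. The two-commodity flow formulation

The formulation of Baldacci et al. [3] uses a second copy $t$ of the depot, with $p_t=0$. Given $x\in D$, redirect each arc $(i,0)$ to $(i,t)$. Put the $m-x(\delta^+(0))$ idle vehicles on an arc $(0,t)$ of zero cost, and set $x=0$ on all arcs entering $0$ or leaving $t$. In this *split graph*, $x(\delta^+(0))=x(\delta^-(t))=m$.

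Write $w_{ij}=x_{ij}+x_{ji}$. When a vehicle travels from $i$ to $j$, the variable $F_{ij}$ is its load and $F_{ji}$ is its empty space. The constraints, with $i\ne j$ ranging over the split graph in the last two, are

$$F(\delta^-(i))-F(\delta^+(i))=2q_i\qquad(i\in V_c), \tag{12}$$

$$F(\delta^+(0))=q(V_c),\quad F(\delta^-(0))=mQ-q(V_c),\quad F(\delta^+(t))=mQ,\quad F(\delta^-(t))=0, \tag{13}$$

$$F_{ij}+F_{ji}=Qw_{ij}, \tag{14}$$

$$F_{ij}\ge p_jw_{ij}. \tag{15}$$

This differs in two places from the system printed in [9]. There, (12) has the opposite sign, which contradicts (13) on summing over all vertices. Also, the strong form of (15) appears as $F_{ij}\ge q_ix_{ij}$, which contradicts $F(\delta^-(t))=0$ whenever a vehicle returns from a customer.

**Theorem 2.** *Let $p\in\{0,q\}$ and $x\in D$. Then (9)–(10) has a solution if and only if (12)–(15) has one. Hence the two relaxations have the same projection and the same lower bound. Both imply (11), which for $p=q$ is the family of GLM inequalities.*

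*Proof.* We work in the split graph, with the relation

$$F_{ij}=f_{ij}+(Qx_{ji}-f_{ji}). \tag{16}$$

It gives $F_{ij}-F_{ji}=2(f_{ij}-f_{ji})-Q(x_{ij}-x_{ji})$. Summing over $j$ and using (1) shows that, under (16), the equations (9) and (12) are equivalent.

Suppose that $F$ is given. Set

$$f_{ij}=\frac{x_{ij}}{x_{ij}+x_{ji}}\,F_{ij},$$

with $f_{ij}=0$ if $w_{ij}=0$. In that case $F_{ij}=F_{ji}=0$, and (10) and (16) are trivial. Otherwise put $\ell_{ij}=F_{ij}/w_{ij}$, so that $f_{ij}=\ell_{ij}x_{ij}$. By (14) and (15),

$$p_j\le\ell_{ij}=Q-\ell_{ji}\le Q-p_i,$$

which gives (10). The right-hand side of (16) equals $\ell_{ij}x_{ij}+\ell_{ij}x_{ji}=F_{ij}$, so (16) holds, and therefore so does (9). Finally, drop the arc $(0,t)$ and merge $t$ with $0$.

Suppose that $f$ is given. Choose it as in Lemma 2, carry it to the split graph with value zero on the added arcs, and define $F$ by (16). Then (12) and (14) hold. By (10), the two terms in (16) are at least $p_jx_{ij}$ and $p_jx_{ji}$, which gives (15). Moreover, $F=f$ on $\delta^+(0)$ and on $\delta^-(t)$. Hence $F(\delta^-(t))=0$, and summing (9) gives $F(\delta^+(0))=q(V_c)$. The other two equations in (13) follow from (14).

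The last claim is Lemma 1. □

Since the theorem holds for each $x$ separately, it also covers the variant in which exactly $m$ vehicles must be used. The next example shows that the printed bound cannot be repaired merely by changing $q_i$ to $q_j$.

*Example 1.* Take three customers of unit demand and $Q=m=2$. Let the nonzero values of $x$, and the corresponding values of $f$, be:

| arc | 01 | 02 | 03 | 12 | 23 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|---|
| $3x$ | 3 | 1 | 1 | 2 | 2 | 1 | 1 | 3 |
| $3f$ | 6 | 2 | 1 | 3 | 2 | 0 | 0 | 0 |

Then $x\in D$, (9) holds, and $q_jx_{ij}\le f_{ij}\le Qx_{ij}$, where $q_0=0$. So (16) yields a solution of (12)–(14) with $F_{ij}\ge q_jx_{ij}$. But $x_{12}+x_{23}=4/3$, whereas the GLM inequality for $S=\{2\}$ implies $x_{12}+x_{23}\le1$.

### 3.3. Multi-commodity flow formulations

For a customer $i$, give the arc $(j,l)$ the length $\omega^i_{jl}=q_j$ if $j\notin\{0,i\}$, and length zero otherwise. The length of a path between $0$ and $i$ is then the total demand of its interior vertices.

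The relaxation introduced in [9] asks for $x\in D$ and, for each $i\in V_c$, a non-negative unit flow $f^i$ from $0$ to $i$ and a non-negative unit flow $g^i$ from $i$ to $0$, such that

$$f^i+g^i\le x,\qquad f^i=x\text{ on }\delta^-(i),\qquad g^i=x\text{ on }\delta^+(i), \tag{17}$$

$$\omega^i(f^i+g^i)\le Q-q_i. \tag{18}$$

An older relaxation is also considered in [9]. After scaling, it is obtained by omitting the flows $g^i$ and replacing (18) with

$$\sum_{j\in V_c\setminus\{i\}}q_jf^j(\delta^+(i))\le Q-q_i\qquad(i\in V_c). \tag{19}$$

**Theorem 3.** *Let $i\in V_c$, $H\subseteq A$ and $\lambda,\mu\ge0$. Suppose that, within $H$, every path from $0$ to $i$ has $\omega^i$-length at least $\lambda$, and every path from $i$ to $0$ has $\omega^i$-length at least $\mu$. Then the relaxation (17)–(18) implies the hypotour-like inequality*

$$\max\{\lambda,\mu\}\,x(A\setminus H)\ge\lambda+\mu+q_i-Q. \tag{20}$$

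*Proof.* Let $\pi_v$ be the smaller of $\lambda$ and the distance from $0$ to $v$ in $H$. Then $\pi_0=0$ and $\pi_i=\lambda$. The difference $\pi_l-\pi_j$ is at most $\omega^i_{jl}$ for $(j,l)\in H$, and at most $\lambda$ for every arc. Since $f^i$ is a unit flow,

$$\lambda=\sum_{(j,l)\in A}(\pi_l-\pi_j)f^i_{jl}\le\omega^if^i+\lambda f^i(A\setminus H).$$

Likewise $\mu\le\omega^ig^i+\mu g^i(A\setminus H)$. Add these two inequalities and apply (17) and (18). □

Take $H$ to be the support of $x$, and $\lambda,\mu$ to be the two distances in $H$. Then (20) says that the support contains a closed walk through $0$ and $i$ whose demand, counted with multiplicity, is at most $Q$. It need not contain a circuit through both vertices.

*Example 2.* Take five customers of unit demand, $Q=5$ and $m=1$. Writing paths as strings of vertices, put $x=1/2$ on the twelve arcs of $0125$, $0345$, $5130$ and $5240$. The customers $i=1,\dots,5$ are reached by the pairs of arc-disjoint paths

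$$(01,\ 03451),\quad(012,\ 03452),\quad(03,\ 013),\quad(034,\ 0124),\quad(0125,\ 0345).$$

Let $f^i$ send $1/2$ along each path of the $i$th pair, and let $g^i=x-f^i$. Then (17) and (18) hold. However, every path from $0$ to $5$ in the support uses $(1,2)$ or $(3,4)$, and every path back uses $(1,3)$ or $(2,4)$. The two paths therefore share an interior vertex.

## 4. The CVRP: set partitioning formulations

A *route* $r$ is a closed walk that meets the depot only at its two ends, and whose numbers of visits $a_{ir}$ satisfy $\sum_iq_ia_{ir}\le Q$. It is *elementary* if every $a_{ir}\le1$. Let $b^r_{ij}$ count its traversals of $(i,j)$. For a set $\Omega$ of routes, the relaxation is

$$x=\sum_{r\in\Omega}z_rb^r,\qquad\sum_{r\in\Omega}a_{ir}z_r=1\quad(i\in V_c),\qquad\sum_{r\in\Omega}z_r\le m,\qquad z\ge0. \tag{21}$$

These constraints imply $x\in D$.

**Theorem 4.** *Let $(x,z)$ satisfy (21).*

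*(a) If $\alpha\ge0$ and $\sum_i\alpha_ia_{ir}\le\beta$ for all $r\in\Omega$, then $x$ satisfies (3). Thus, with elementary routes, $x$ satisfies all KLM inequalities. With arbitrary routes, it satisfies those for which $\alpha y\le\beta$ is valid on $\{y\in\mathbb Z_+^{V_c}:qy\le Q\}$, and these include the GLM inequalities.*

*(b) If all routes in $\Omega$ are elementary, then $x$ extends to a solution of both multi-commodity relaxations, and so satisfies (20).*

*Proof.* (a) Put $\alpha_0=0$. Let a vehicle follow route $r$, delivering $\alpha_i$ at each visit to $i$ and returning empty. It starts with at most $\beta$, so on each traversal of $(i,j)$ it carries at least $\alpha_j$ and at most $\beta-\alpha_i$. If $h^r_{ij}$ is the total that it carries along $(i,j)$, then

$$h^r(\delta^-(i))-h^r(\delta^+(i))=\alpha_ia_{ir},\qquad\alpha_jb^r_{ij}\le h^r_{ij}\le(\beta-\alpha_i)b^r_{ij}.$$

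By (21), $f=\sum_rz_rh^r$ satisfies (9)–(10) with $(q,p,Q)$ replaced by $(\alpha,\alpha,\beta)$. Lemma 1 now gives (3).

(b) Fix a customer $i$. The weights $z_r$ of the routes through $i$ sum to one. Cut each such route at $i$, and let $f^i$ and $g^i$ be the weighted sums of the incidence vectors of the first and second pieces. These are unit flows, and

$$f^i+g^i=\sum_{r\ni i}z_rb^r\le x.$$

Every route using an arc of $\delta^-(i)$ passes through $i$ and has that arc in its first piece. The same holds for $\delta^+(i)$ and the second piece, so (17) follows.

The left-hand side of (18) is the weighted average, over the routes through $i$, of the demand of their other customers. The left-hand side of (19) is the corresponding average of the demand served after $i$. Both are at most $Q-q_i$. □

## 5. Conclusion

The four comparisons of [9], with the corrections noted in Section 3, follow from explicit constructions and summation of constraints. In particular, a two-commodity flow is a one-commodity flow written in the variables (16), and a KLM inequality is a GLM inequality for different demands and capacity. Neither fact needs a flow existence theorem or decomposition theory. We have not determined the full projection of the multi-commodity relaxation, and do not claim that the inequalities (20) describe it.
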